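# When Does Reusability Help Greedy? The Availability Floor of a Reusable Resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which usage distributions make the greedy policy better than 1/2-competitive in online weighted bipartite matching with reusable resources. In our model, each resource has one unit and one adversarial request arrives per time step. Baek and Wang (2023) proposed that the answer depends on $p$, the probability that a resource returns in one step. They proved a ratio of $(1+p)/2$ for geometric durations and stated a ratio of $1/(2-p)$ in general. We show that the general statement is false, and we give the correct criterion. When all resources have a given usage distribution with mean $\mu$, greedy beats 1/2 if and only if $p>0$ and $\mu<\infty$. Moreover, its ratio falls short of 1 by between one tenth and one half of $\min\{1,\mu-1\}$. The positive results come from a parameter $\rho$, the smallest probability with which a single resource is available under any pattern of requests. For arbitrary resource-dependent distributions, greedy with a fixed tie-breaking order is $(1+\rho)/2$-competitive, even against the linear programming benchmark, and this is tight for every value of $\rho$. The parameter equals $p$ for nondecreasing hazard rates and $1/\mu$ for nonincreasing hazard rates. A weaker guarantee in terms of $\rho$ holds for arbitrary tie-breaking and for approximations of greedy.

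## 1. Introduction

In online matching with reusable resources, a matched resource is occupied for a random time and can then be used again. The simplest policy, $\mathsf{Greedy}$, gives each request its most valuable available neighbor. It earns at least half as much as a clairvoyant who knows the requests but not the durations (Gong et al. 2022), and this factor is tight when resources never return.

Baek and Wang (2023) observed that quick returns should make the mistakes of $\mathsf{Greedy}$ cheaper. They measured the degree of reusability by the probability $p$ of returning in one step. For geometric durations they proved the tight ratio $(1+p)/2$. For general durations they stated the ratio $1/(2-p)$ and asked whether it can be raised to $(1+p)/2$.

A geometric distribution does not reveal which of its features is responsible for the improvement. Its parameter is at once the one-step return probability, the hazard rate, and the reciprocal of the mean. We therefore fix an arbitrary distribution $F$ and study $\mathsf{CR}(F)$, the competitive ratio of $\mathsf{Greedy}$ when all resources have usage distribution $F$. *For which $F$ does reusability help at all, and for which $F$ does it make $\mathsf{Greedy}$ nearly optimal?*

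**Our Results.** We define the *availability floor* $\rho(F)$ as the infimum, over all ways of using one resource, of the probability that it is available at a prescribed time. It is given by a one-line recursion. Writing $\mu$ for the mean of $F$, we prove the following.

1. If every resource has floor at least $\rho$, then $\mathsf{Greedy}$ with a fixed tie-breaking order earns at least $(1+\rho)/2$ of the LP upper bound on the clairvoyant. This is tight for every $\rho$. In particular, the worst-case ratio is exactly $(1+p)/2$ for nondecreasing hazard rates, and exactly $(1+1/\mu)/2$ over nonincreasing hazard rates with mean at most $\mu$.
2. $\mathsf{CR}(F)>1/2$ if and only if $p>0$ and $\mu<\infty$, which is exactly when $\rho(F)>0$. For each $p\in(0,1)$, the best guarantee in terms of $p$ alone is therefore 1/2. This refutes Theorem 1 of Baek and Wang (2023).
3. For every $F$, the loss $1-\mathsf{CR}(F)$ lies between $\frac1{10}\min\{1,\mu-1\}$ and $\frac12\min\{1,\mu-1\}$.
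4. Any policy that collects an $\alpha$ fraction of the best immediate rewards available to it is $1/(1-\rho+1/\alpha)$-competitive.

**Proof Idea.** The main guarantee rests on a fact about a single resource. If the value of a match varies over time but stays in $[1-\rho,1]$, then accepting every request is optimal. The reason is that the dual variables of the single-resource LP, read backward in time, are the match probabilities of a rule for using the same resource. The floor then keeps them nonnegative. We apply this fact with value 1 when the resource is a request's last choice, and $1-\rho$ otherwise.

To show that an infinite mean destroys the gain, we keep a large pool of resources almost full with requests that could have been served elsewhere. Further requests each need a small part of the pool, and $\mathsf{Greedy}$ misses nearly all of them. Both streams follow the renewal sequence of $F$, averaged over windows of very different lengths. This avoids any regularity assumption on the tail of $F$.

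### 1.1. Related Literature

Without reuse, the optimal randomized ratio is $1-1/e$ (Karp et al. 1990, Aggarwal et al. 2011). With reuse and large inventories, Goyal et al. (2020) attain this ratio for arbitrary distributions. For unit inventories and a common deterministic duration, Delong et al. (2024) obtained 0.589 and Cheng (2026) obtained $1-1/e$. Chowdhury (2026) gives the optimal deterministic ratio at every inventory level for deterministic durations.

For unit inventories and arbitrary distributions, Bei et al. (2026) use randomization to obtain about 0.512 with equal rewards and 0.500034 with general rewards. Their bounds hold for all distributions, whereas ours depends on $\rho$ and exceeds both once $\rho\ge0.024$.

The closest work is Baek and Wang (2023), whose model and two-step example we use. Their bound $1/(2-p)$ is quoted in all three 2026 papers above. Their theorem for geometric durations has a separate proof and is unaffected by our counterexample. Our Theorem 1 extends it to all distributions and to a stronger benchmark.

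We borrow several ideas. Viewing a fixed-priority policy one resource at a time is the approach of Bei et al. (2026). Their Lemma 4.1 corresponds to our Lemma 1 with constant values, and we adapt its coupling in Claim 3. The coupling for Theorem 4 is a form of the queue coupling of Gong et al. (2022). Example 2 was suggested by the connection that Goyal et al. (2020) draw between reusability and the stochastic rewards model of Mehta and Panigrahi (2012).

## 2. Model and Results

There are $N$ resources, all initially available, with rewards $0\le r_1\le\dots\le r_N$. At time $t=1,\dots,T$, a request arrives with a possibly empty set of neighbors $N_t\subseteq[N]$. The sequence of requests is fixed in advance. A policy may match the request to one available neighbor $i$. It then earns $r_i$, and $i$ is next available at time $t+D$. The duration $D$ is drawn independently from a distribution $F_i$ on $\{1,2,\dots\}\cup\{\infty\}$.

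Let $I_t$ be the set of resources available when request $t$ arrives. Let $A_t$ be the resource matched, with $A_t=0$ if there is none. As in Baek and Wang (2023), $\mathsf{Greedy}$ chooses $A_t=\max((N_t\cap I_t)\cup\{0\})$, so ties are broken by index. The benchmark $\mathsf{OPT}$ is the best policy that knows all requests but sees no duration before making the corresponding match. We use the name of a policy for its expected reward as well.

For $D\sim F$, write
$$f(a)=\Pr(D=a),\qquad \bar F(a)=\Pr(D>a),\qquad p(F)=f(1),\qquad \mu(F)=\sum_{a\ge0}\bar F(a).$$
The hazard rate at $a\ge1$ is $f(a)/\bar F(a-1)$, whenever the denominator is positive.

Suppose a policy matches a resource with distribution $F$ at time $s$ with probability $x_s$. Each duration is independent of the decision to match, and at most one match is in progress at a time. Hence
$$\Pr(\text{the resource is unavailable when request } t \text{ arrives})=\sum_{s<t}x_s\bar F(t-s).\tag{1}$$
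The match probabilities of $\mathsf{OPT}$ are therefore feasible for the following standard program (cf. Dickerson et al. 2021), in which $b_{it}=0$ for $i\notin N_t$:
$$\mathsf{LP}=\max\Big\{\sum_{i,t}r_ib_{it}\ :\ b\ge0,\quad \sum_i b_{it}\le1\ \ \forall t,\quad \sum_{s\le t}b_{is}\bar F_i(t-s)\le1\ \ \forall i,t\Big\}.$$
Thus $\mathsf{OPT}\le\mathsf{LP}$. We let $\mathsf{CR}(F)$ be the infimum of $\mathsf{Greedy}/\mathsf{OPT}$ over instances with $F_i=F$ for all $i$ and $\mathsf{OPT}>0$.

A *usage rule* for a single resource decides, whenever the resource is available, whether to match it. The rule may be adaptive and randomized, but it cannot see a duration before making the match.

**Definition 1.** The *availability floor* $\rho(F)$ is the infimum, over usage rules and deterministic times $t$, of the probability that an initially available resource with distribution $F$ is available at the start of time $t$.

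### 2.1. Results

Our first result makes no assumption on the usage distributions.

**Theorem 1.** *For any instance, if $\rho=\min_i\rho(F_i)$, then*
$$\mathsf{Greedy}\ \ge\ \frac{1+\rho}{2}\,\mathsf{LP}\ \ge\ \frac{1+\rho}{2}\,\mathsf{OPT}.$$

The next proposition evaluates the floor.

**Proposition 1.** *Let $p=p(F)$ and $\mu=\mu(F)$.*

*(a) $\rho(F)=\lim_{a\to\infty}\rho_a$, where $\rho_0=1$ and $\rho_a=\min\{\rho_{a-1},\ \sum_{d=1}^af(d)\rho_{a-d}\}$.*

*(b) $2-\mu\le\rho(F)\le\min\{p,1/\mu\}$. If $p>0$, then also $\rho(F)\ge e^{-(\mu-1)/p}$.*

*(c) If the hazard rate is always at least $h$, then $\rho(F)\ge h$. In particular, $\rho(F)=p$ if the hazard rate never falls below $p$.*

*(d) If the hazard rate is nonincreasing, then $\rho(F)=1/\mu$.*

Our hard instances have unit rewards. They do not depend on the tie-breaking rule, since one can take $r_i=1+i\eta$ and let $\eta\to0$.

**Example 1** (Baek and Wang 2023). Let $N_1=\{1,2\}$ and $N_2=\{2\}$. Then $\mathsf{Greedy}=1+p(F)$ and $\mathsf{OPT}=2$. Hence $\mathsf{CR}(F)\le(1+p(F))/2$ for every $F$.

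A geometric distribution has $\rho=p=1/\mu$, so Theorem 1 is tight for every value of $\rho$. Combining Theorem 1, Proposition 1 and Example 1 gives the following exact ratios.

**Corollary 1.** *If the hazard rate of $F$ never falls below $p(F)$, for instance if it is nondecreasing, then $\mathsf{CR}(F)=(1+p(F))/2$. Over the instances in which every $F_i$ has a nonincreasing hazard rate and mean at most $\mu$, the competitive ratio of $\mathsf{Greedy}$ is $(1+1/\mu)/2$.*

Next, we show that a positive floor is also necessary for $\mathsf{Greedy}$ to beat 1/2.

**Theorem 2.** *For every $F$, with $p=p(F)$ and $\mu=\mu(F)\in[1,\infty]$,*
$$\mathsf{CR}(F)\le\frac12+\min\Big\{\frac p2,\ 7\mu^{-1/15}\Big\}.$$
*Consequently, $\mathsf{CR}(F)>1/2$ if and only if $p>0$ and $\mu<\infty$.*

The "if" direction follows from Theorem 1 and Proposition 1(b). The constants are crude, but they do not depend on $F$. So if each resource may have any distribution from a family $\mathcal F$, the ratio exceeds 1/2 if and only if $\inf_{F\in\mathcal F}p(F)>0$ and $\sup_{F\in\mathcal F}\mu(F)<\infty$.

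Near-optimality is decided by the mean alone.

**Theorem 3.** *For every $F$, with $\mu=\mu(F)$,*
$$\frac{\min\{1,\mu-1\}}{10}\ \le\ 1-\mathsf{CR}(F)\ \le\ \frac{1-\rho(F)}{2}\ \le\ \frac{\min\{1,\mu-1\}}{2}.$$

Thus Theorem 1 gives the loss of $\mathsf{Greedy}$ within a factor of five for each individual distribution. Theorems 2 and 3 both contradict the bound $1/(2-p)$. The failure can also be checked by hand.

**Example 2.** Let $D=1$ with probability $p$ and $D=4$ otherwise. Let $N_1=\{1,3\}$, $N_2=\{2,3\}$ and $N_3=N_4=\{3\}$. $\mathsf{Greedy}$ uses resource 3 until it draws a long duration, so $\mathsf{Greedy}=2+p^2+p^3$. Saving resource 3 for the last two requests earns $3+p$. At $p=3/4$,
$$\frac{\mathsf{Greedy}}{\mathsf{OPT}}\le\frac{191}{240}<\frac45=\frac1{2-p}.$$

The example also locates the error in the earlier proof. That proof passes durations from $\mathsf{Greedy}$ to $\mathsf{OPT}$ in last-in-first-out order, but the most recent duration is biased toward long values. Here the coupled clairvoyant receives a long duration at time 3 with probability $1-p^3$, whereas the true probability is $1-p$.

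Our last result covers policies that have no fixed priority order. Let $r^*(I)=\max_{i\in I}r_i$, with $r^*(\emptyset)=r_0=0$.

**Theorem 4.** *Let $\mathsf{ALG}$ be any policy, with available sets $I_t$, such that $\mathsf{ALG}\ge\alpha\,\mathbb E[\sum_t r^*(N_t\cap I_t)]$ for some $\alpha\in(0,1]$. If $\rho=\min_i\rho(F_i)$, then*
$$\mathsf{ALG}\ge\frac{\mathsf{OPT}}{1-\rho+1/\alpha}.$$

This replaces the first bound in Theorem 3 of Baek and Wang (2023), which was derived from the same biased coupling. With $\alpha=1$, it gives the ratio $1/(2-\rho)$ for any tie-breaking rule. The criterion in Theorem 2 therefore holds however ties are broken.

## 3. Proofs

We begin with Theorem 1. Deleting the resources below $k$ does not change how $\mathsf{Greedy}$ uses the resources $k,\dots,N$, and a feasible LP solution $b$ restricts to a feasible solution of the smaller instance. The theorem for unit rewards would therefore give
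$$\sum_{i\ge k}\sum_t\Pr(A_t=i)\ \ge\ \frac{1+\rho}2\sum_{i\ge k}\sum_tb_{it}\qquad\text{for every }k.$$
Multiplying by $r_k-r_{k-1}\ge0$ and summing over $k$ gives the general case. So we assume unit rewards and fix a feasible $b$. Throughout the proof of Theorem 1, sums over $t$ omit times with $N_t=\emptyset$.

Say that request $t$ is *offered* to $i$ if $i\in N_t$ and no neighbor $j>i$ is available. Let $S_i$ be the random set of times offered to $i$, and put
$$s_{it}=\Pr(t\in S_i),\qquad x_{it}=\Pr(A_t=i).$$
The set $S_i$ is determined by the durations of the resources above $i$, so it is independent of the durations of $i$. Conditional on $S_i$, resource $i$ follows the usage rule that accepts every time in $S_i$ at which it is available.

Let $\ell(t)=\min N_t$ be the *last choice* of request $t$, and let $w_t=s_{\ell(t),t}$. We write $\mathsf{Greedy}=X+Y$, where
$$X=\sum_tx_{\ell(t),t},\qquad Y=\sum_t\sum_{i\ne\ell(t)}x_{it}=\sum_t(1-w_t).$$
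The last equality holds because a request is offered to its last choice exactly when no other neighbor serves it. Define $\mathsf{LOST}=\sum_{i,t}b_{it}w_t$. Since $\sum_ib_{it}\le1$,
$$\sum_{i,t}b_{it}=\sum_{i,t}b_{it}(1-w_t)+\mathsf{LOST}\ \le\ Y+\mathsf{LOST}.\tag{2}$$
We bound $\mathsf{LOST}$ in two ways.

**Proposition 2.** $\rho\cdot\mathsf{LOST}\le X$.

**Proposition 3.** $\mathsf{LOST}\le X+(1-\rho)Y$.

Adding these bounds and substituting into (2) gives
$$(1+\rho)\sum_{i,t}b_{it}\le(1+\rho)Y+2X+(1-\rho)Y=2\,\mathsf{Greedy},$$
which proves Theorem 1.

### 3.1. Proof of Proposition 2

Conditional on $S_i$, resource $i$ is available at each time with probability at least $\rho$, by Definition 1. Therefore
$$x_{it}\ge\rho\,s_{it}.\tag{3}$$
Taking $i=\ell(t)$ gives $\rho\cdot\mathsf{LOST}\le\rho\sum_tw_t\le X$. ∎

### 3.2. Proof of Proposition 3

We use the following lemma, proved in Section 3.3.

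**Lemma 1.** *Let $S$ be a finite set of times. Let $g_t$ be the probability that a resource with distribution $F$ is matched at $t$ when it accepts every time in $S$ at which it is available. Suppose $b\ge0$ satisfies $\sum_{s\in S,\,s\le t}b_s\bar F(t-s)\le1$ for all $t\in S$. Then, for any values $v_t\in[1-\rho(F),1]$,*
$$\sum_{t\in S}v_tb_t\le\sum_{t\in S}v_tg_t.$$

Set $v_{it}=1$ if $i=\ell(t)$, and $v_{it}=1-\rho$ otherwise. Consider $i\in N_t$ with $i>\ell(t)$. The request reaches its last choice only if it is offered to $i$ and is not served by $i$. By (3),
$$w_t\le s_{it}-x_{it}\le(1-\rho)s_{it}.$$
Thus $w_t\le v_{it}s_{it}$ for every $i\in N_t$.

For each realization of $S_i$, the restriction of $(b_{it})_t$ to $S_i$ satisfies the hypothesis of Lemma 1, and $v_{it}\in[1-\rho(F_i),1]$. Applying the lemma conditionally on $S_i$ yields
$$\mathsf{LOST}\le\sum_i\mathbb E\Big[\sum_{t\in S_i}v_{it}b_{it}\Big]\le\sum_{i,t}v_{it}x_{it}=X+(1-\rho)Y.\qquad∎$$

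### 3.3. Proof of Lemma 1

We first express the floor as a linear inequality.

**Claim 1.** *Let $Q$ be a finite set of integers. Suppose $x\ge0$ satisfies $\sum_{s\in Q,\,s\le t}x_s\bar F(t-s)\le1$ for all $t\in Q$. Then, for any integer $t'$ larger than all elements of $Q$,*
$$\sum_{s\in Q}x_s\bar F(t'-s)\le1-\rho(F).$$

*Proof.* Start with an available resource. If it is available at $t\in Q$, match it with probability
$$\frac{x_t}{1-\sum_{s\in Q,\,s<t}x_s\bar F(t-s)},$$
where $0/0=0$. By hypothesis this number lies in $[0,1]$. By (1) and induction, the resource is matched at $t$ with probability $x_t$. The sum in the claim is then the probability that it is unavailable at $t'$. ∎

Define $(y_t)_{t\in S}$ by the triangular system
$$\sum_{t\in S,\,t\ge s}y_t\bar F(t-s)=v_s\qquad(s\in S).\tag{4}$$
We show by backward induction that $y\ge0$. Fix $s\in S$ and suppose $y_t\ge0$ for all $t\in S$ with $t>s$. Reverse time by setting
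$$Q=\{-t:t\in S,\ t>s\},\qquad x_{-t}=y_t.$$
The left side of the constraint of Claim 1 at $-t$ is the left side of (4) at $t$, which equals $v_t\le1$. Claim 1 with $t'=-s$ therefore gives
$$y_s=v_s-\sum_{t\in S,\,t>s}y_t\bar F(t-s)\ \ge\ v_s-(1-\rho(F))\ \ge\ 0.$$

Using (4) and $y\ge0$,
$$\sum_{s\in S}v_sb_s=\sum_{t\in S}y_t\sum_{s\in S,\,s\le t}b_s\bar F(t-s)\le\sum_{t\in S}y_t.$$
With $g$ in place of $b$, every inner sum equals 1 by (1), since at each $t\in S$ the resource is either unavailable or matched. Hence $\sum_sv_sg_s=\sum_ty_t$. ∎

### 3.4. Proof of Proposition 1

Let $u_j$ be the probability that a resource requested at every time $0,1,2,\dots$ is available at time $j$. This is the renewal sequence of $F$, given by $u_0=1$ and $u_a=\sum_{d=1}^af(d)u_{a-d}$. By (1),
$$\sum_{j=0}^tu_j\bar F(t-j)=1\qquad(t\ge0).\tag{5}$$

**(a)** Suppose the resource is available $a$ steps before the target time. A rule can wait one step, or it can match and regain the resource $D$ steps later. If $D>a$, the resource is unavailable at the target. By induction on $a$, the smallest achievable probability of availability at the target is $\rho_a$. This sequence is nonincreasing, so its infimum is its limit.

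**(b)** We have $\rho(F)\le\rho_1=p$. Since $u_j\ge\rho(F)$ for all $j$, letting $t\to\infty$ in (5) gives $\rho(F)\le1/\mu$.

For the lower bounds, draw a hidden duration $D_s$ for every time $s$, to be used if a match occurs at $s$. If $D_{t-a}\le a$ for all $a\ge1$, then the resource is available at $t$ under any rule. Hence
$$\rho(F)\ge\prod_{a\ge1}(1-\bar F(a)).$$
Since $\sum_{a\ge1}\bar F(a)=\mu-1$, the product is at least $2-\mu$. For $p>0$, the inequality $1-z\ge e^{-z/(1-z)}\ge e^{-z/p}$ on $[0,1-p]$ shows that it is also at least $e^{-(\mu-1)/p}$.

**(c)** If $\rho_1,\dots,\rho_{a-1}\ge h$, then
$$\sum_{d=1}^af(d)\rho_{a-d}\ge h\,(1-\bar F(a-1))+f(a)\ge h.$$
Induction gives $\rho(F)\ge h$. The second statement follows by combining this with (b).

**(d)** The case $p=1$ is trivial. Otherwise $\bar F$ is positive and $\theta_a=\bar F(a+1)/\bar F(a)$ is nondecreasing. We recall the argument of Kaluza (1928), which shows that $u$ is then nonincreasing.

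Let $\Delta_j=u_{j-1}-u_j$. Subtracting consecutive instances of (5) gives $\bar F(a)=\sum_{j=1}^a\Delta_j\bar F(a-j)$ for $a\ge1$. Thus $\Delta_1\ge0$. If $\Delta_1,\dots,\Delta_a\ge0$, then
$$\Delta_{a+1}=\bar F(a+1)-\sum_{j=1}^a\Delta_j\theta_{a-j}\bar F(a-j)\ge\bar F(a+1)-\theta_a\bar F(a)=0.$$
So $u$ is nonincreasing, and the recursion in (a) gives $\rho_a=u_a$. If $\mu<\infty$, dominated convergence in (5) gives $\lim_a u_a=1/\mu$. If $\mu=\infty$, then $\rho(F)=0$ by (b). ∎

### 3.5. Proof of Theorem 2

The bound in terms of $p$ is Example 1. For the bound in terms of $\mu$, we prove that
$$\mathsf{CR}(F)\le\frac12+\frac5m\qquad\text{for every integer }m\ge10\text{ with }\mu>4m^{15}.\tag{6}$$
This suffices. If $\mu=\infty$, let $m\to\infty$. If $\mu^{1/15}\le14$, the claimed bound is trivial. Otherwise, the largest integer $m<(\mu/4)^{1/15}$ satisfies $m\ge10$ and $\mu^{1/15}\le1.1(m+1)\le1.4m$, so $5/m\le7\mu^{-1/15}$.

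In this subsection, times are numbered $0,\dots,T-1$.

**Arrival rates.** Let $U(t)=\sum_{j=0}^{t-1}u_j$ and $M(t)=\sum_{a=0}^{t-1}\bar F(a)$, and set $u_j=0$ for $j<0$. For a window length $w\ge1$, define
$$\lambda^w_t=\frac1w\sum_{j=0}^{w-1}u_{t-j}.$$
By (5),
$$\sum_{s=0}^t\lambda^w_s\bar F(t-s)=\min\Big\{1,\frac{t+1}w\Big\}.\tag{7}$$
For $w\le T$ and $t<T$, we also have
$$\lambda^w_t\le\frac2{M(w)},\qquad\lambda^w_t\le\frac{U(T)}w,\qquad U(T-w)\le\sum_{s<T}\lambda^w_s\le U(T).\tag{8}$$
The first bound is a standard renewal estimate (cf. Erickson 1973). To see it, expand $w\lambda^w_tM(w)$ as a sum of terms $u_j\bar F(a)$ and group them by $j+a$. There are fewer than $2w$ groups, and each sums to at most 1 by (5). The other bounds follow directly from the definition.

**Parameters.** Put $k=m^3$, $\delta=m^{-5}$ and $n=\delta^{-3}=m^{15}$. We choose an integer $K$ such that, with
$$L=\lceil K/m\rceil,\qquad T=K+L,\qquad W=\lfloor\delta T\rfloor,$$
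we have
$$U(T)\le(1+2/m)\,U(K)\qquad\text{and}\qquad M(W)\ge4n.\tag{9}$$
The second condition holds for all large $K$, because $M(W)\to\mu>4n$. For the first, consider the sequence $K_0=1$, $K_{j+1}=K_j+\lceil K_j/m\rceil$, for which $K_{j+1}/K_j\to1+1/m$. If the condition failed at $K_j$ for all large $j$, then $U(K_j)/K_j$ would tend to infinity, contradicting $U(t)\le t$. So a suitable $K$ exists. Note that $W\le L$ and $T/L\le m+1$.

**The instance.** The $n$ resources of highest index form a *pool*, divided into $n/k$ groups of size $k$. Each time step also has its own *backup* resource. Independently at each time $t$, the request is of one of three types:

- With probability $y_t=(1-\delta)n\lambda^W_t$, it is *flexible*. Its neighbors are the whole pool and its backup.
- With probability $z_t=(1-1/m)n\lambda^L_t$, it is *inflexible*. Its neighbors are one uniformly random group.
- Otherwise it has no neighbors.

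By (8) and (9), $y_t$ and $z_t$ are at most 1/2, so this is well defined. Expectations below include the random instance. Averaging over it gives $\mathsf{CR}(F)\le\mathbb E[\mathsf{Greedy}]/\mathbb E[\mathsf{OPT}]$. We use two claims, proved below.

**Claim 2.** *Let $\varepsilon\in(0,1)$ with $\varepsilon^{-3}$ an integer. Suppose a set of $\varepsilon^{-3}$ resources receives a request at each time $t$ independently with probability $(1-\varepsilon)\varepsilon^{-3}\lambda_t^w$, and serves it whenever some member is available. Then each request, conditional on arriving, is served with probability at least $1-\varepsilon$.*

**Claim 3.** *Let $J_t$ be the number of pool resources available under $\mathsf{Greedy}$ when request $t$ arrives. Then $\sum_{t<T}\mathbb E[J_t]\le4\delta nT$.*

Let $V=nU(T)$ and $\Phi=\sum_{t<T}y_t$, so that $\Phi\le V$ by (8). The clairvoyant can send flexible requests to their backups and inflexible requests to their groups. Applying Claim 2 to each group with $\varepsilon=1/m$, and then using (8) and (9),
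$$\mathbb E[\mathsf{OPT}]\ge\Phi+(1-1/m)^2\,nU(K)\ge\Phi+(1-4/m)V.$$

Under $\mathsf{Greedy}$, at most $J_t$ of the $n/k$ groups contain an available resource at time $t$, and request $t$ is independent of the past. Since $z_t\le V/L$ by (8), Claim 3 gives
$$\mathbb E[\mathsf{Greedy}]\le\Phi+\sum_{t<T}z_t\,\frac kn\,\mathbb E[J_t]\le\Phi+4k\delta\,\frac TL\,V\le\Phi+\frac{4(m+1)}{m^2}V\le\Phi+\frac6mV.$$
For $m\ge10$ we have $6/m\le1-4/m$, so the ratio of these two bounds is nondecreasing in $\Phi$. Setting $\Phi=V$ yields
$$\mathsf{CR}(F)\le\frac{1+6/m}{2-4/m}=\frac12+\frac4{m-2}\le\frac12+\frac5m,$$
which is (6). ∎

#### 3.5.1. Proof of Claim 2

Attach an independent duration $D_s$ to every request, whether or not it is served. Let $Z_t$ count the requests at times $s<t$ with $s+D_s>t$. This is a sum of independent indicators, and it is independent of the arrival at $t$. By (7), its mean, and hence its variance, is at most $(1-\varepsilon)\varepsilon^{-3}$. A request at $t$ is refused only if $Z_t\ge\varepsilon^{-3}$. By Chebyshev's inequality, this has probability at most $\varepsilon^{-3}/(\varepsilon^{-2})^2=\varepsilon$. ∎

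#### 3.5.2. Proof of Claim 3

Compare $\mathsf{Greedy}$ with an auxiliary pool of $n$ resources that receives only the flexible requests and serves them whenever it can. Draw an i.i.d. sequence $D_1,D_2,\dots$ from $F$, and give the $j$th pool match duration $D_j$ in both systems. This preserves the law of each system, since all resources have distribution $F$.

Let $\tau_j$ and $\tau'_j$ be the times of the $j$th pool match under $\mathsf{Greedy}$ and in the auxiliary system, with value $\infty$ if there is none. We show by induction that $\tau_j\le\tau'_j$. Suppose this holds for smaller indices but $\tau_j>t=\tau'_j$. Then $\mathsf{Greedy}$ has made exactly $j-1$ pool matches before $t$, and its number of unavailable pool resources is
$$|\{l<j:\tau_l+D_l>t\}|\le|\{l<j:\tau'_l+D_l>t\}|<n.$$
Request $t$ is flexible, so $\mathsf{Greedy}$ makes a pool match at $t$, a contradiction.

Let $x_s$ and $x'_s$ be the probabilities of a pool match at time $s$ in the two systems. We have just shown that every initial partial sum of $x$ is at least the corresponding sum of $x'$. By Claim 2 with $\varepsilon=\delta$, we also have $x'_s\ge(1-\delta)y_s$.

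Let $B_t$ count the pool resources occupied under $\mathsf{Greedy}$ just after the decision at $t$, so that $\mathbb E[B_t]=\sum_{s\le t}x_s\bar F(t-s)$. The weights $M(T-s)$ are nonnegative and nonincreasing in $s$. Summation by parts and (7) therefore give
$$\sum_{t<T}\mathbb E[B_t]=\sum_{s<T}x_sM(T-s)\ \ge\ \sum_{s<T}x'_sM(T-s)\ \ge\ (1-\delta)^2n\sum_{t<T}\min\Big\{1,\frac{t+1}W\Big\}.$$
The last sum is at least $T-W\ge(1-\delta)T$, so the right side is at least $(1-3\delta)nT$. The claim follows because $J_t\le n-B_t+1$ and $\delta n\ge1$. ∎

### 3.6. Proof of Theorem 3

The two upper bounds follow from Theorem 1 and Proposition 1(b). For the lower bound, we may assume $\mu>1$.

Take one main resource of highest index, and a backup for each time $t=1,\dots,T$. Every request is adjacent to the main resource. Independently with probability 1/2, it is also adjacent to its backup. We compare $\mathsf{Greedy}$ with the policy that uses the backup whenever it is adjacent, and otherwise uses the main resource if it can.

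Let $g_t$ and $h_t$ be the probabilities that the main resource is available at $t$ under the two policies. They do not depend on $T$, and by (1),
$$g_t+\sum_{s<t}g_s\bar F(t-s)=1,\qquad h_t+\frac12\sum_{s<t}h_s\bar F(t-s)=1.\tag{10}$$
The expected rewards at time $t$ are $(1+g_t)/2$ and $(1+h_t)/2$. Hence, for every $T$,
$$\sum_{t\le T}(1+g_t)\ge\mathsf{CR}(F)\sum_{t\le T}(1+h_t).\tag{11}$$

Fix $\beta\in(0,1)$ and let $y=\sum_{a\ge1}\beta^a\bar F(a)$. By (10), the averages of $g_t$ and $h_t$ with weights $(1-\beta)\beta^{t-1}$ are $1/(1+y)$ and $1/(1+y/2)$. Multiplying (11) by $(1-\beta)^2\beta^{T-1}$ and summing over $T$ gives
$$\mathsf{CR}(F)\le\frac{1+1/(1+y)}{1+1/(1+y/2)}=1-\frac{y}{(1+y)(4+y)}.$$
As $\beta$ varies, $y$ takes every value in $(0,\mu-1)$. For $y\le1$, the last denominator is at most 10. Letting $y$ increase to $\min\{1,\mu-1\}$ completes the proof. ∎

### 3.7. Proof of Theorem 4

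**Sample path coupling.** For each resource $i$, independently draw an i.i.d. list $E_{i,1},E_{i,2},\dots$ from $F_i$. The $k$th match of $i$ under $\mathsf{OPT}$ receives duration $E_{i,k}$. A match of $i$ under $\mathsf{ALG}$ at time $t$ receives the first entry that neither policy used before time $t$.

The clairvoyant reads its lists in order, so it has the correct law. Each entry given to $\mathsf{ALG}$ is independent of the joint history that led to the match, so $\mathsf{ALG}$ has the correct law as well.

Call a match of $i$ by $\mathsf{OPT}$ at time $t$ *lost* if $i\notin I_t$. Any other match at $t$ has reward at most $r^*(N_t\cap I_t)$. Writing $L_i$ for the number of lost matches of $i$, we obtain
$$\mathsf{OPT}\le\frac1\alpha\mathsf{ALG}+\sum_ir_i\,\mathbb E[L_i].\tag{12}$$

Fix $i$. Let $\tau_k$ and $\sigma_k$ be the times at which $\mathsf{OPT}$ and $\mathsf{ALG}$ use $E_{i,k}$, with value $\infty$ if they never do.

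**Claim 4.** *If the $k$th match of $i$ under $\mathsf{OPT}$ is lost, then $\sigma_k<\tau_k$.*

*Proof.* If $\mathsf{ALG}$ uses an entry $j<k$, then $\sigma_j\le\tau_j$ by construction. Hence $\sigma_j+E_{i,j}\le\tau_j+E_{i,j}\le\tau_k$, and that use is over by time $\tau_k$. So a lost match requires $\mathsf{ALG}$ to have used an entry of index at least $k$ before $\tau_k$. Before $\tau_k$, the clairvoyant uses only entries of index less than $k$. The first such entry used by $\mathsf{ALG}$ therefore has index exactly $k$. ∎

Fix $k$, and condition on all randomness except $E_{i,k},E_{i,k+1},\dots$. This determines $\tau_k$ and all decisions of $\mathsf{OPT}$ through time $\tau_k$. It also determines whether $\sigma_k<\tau_k<\infty$, and if so the value of $\sigma_k$, because neither policy has touched the remaining entries before $\min\{\sigma_k,\tau_k\}$.

On that event, the matches of $i$ under $\mathsf{ALG}$ during $[\sigma_k,\tau_k)$ receive $E_{i,k},E_{i,k+1},\dots$ in order. Each decision depends only on the conditioning and on entries already used. Thus $\mathsf{ALG}$ acts on $i$ as a usage rule, and $\tau_k$ is a deterministic time. By Definition 1, resource $i$ is unavailable at $\tau_k$ with conditional probability at most $1-\rho$. Together with Claim 4, this gives
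$$\mathbb E[L_i]\le(1-\rho)\sum_k\Pr(\sigma_k<\tau_k<\infty)\le(1-\rho)\sum_t\Pr(A_t=i).$$
Substituting into (12) yields $\mathsf{OPT}\le(1/\alpha+1-\rho)\,\mathsf{ALG}$. ∎

## 4. Conclusion and Future Directions

With unit inventories and one request per step, reusability improves the worst case of $\mathsf{Greedy}$ exactly when an immediate return is possible and the mean duration is finite. It makes $\mathsf{Greedy}$ nearly optimal exactly when the mean is close to one. The availability floor accounts for both facts, and it extends the formula $(1+p)/2$ from geometric durations to a guarantee for all distributions.

Two questions remain open. First, we determine $\mathsf{CR}(F)$ exactly only when $\rho(F)=0$ or the hazard rate never falls below $p$. For fixed $p$ and large finite $\mu$, our general lower bound on $\mathsf{CR}(F)-1/2$ decays exponentially in $\mu$, while our upper bound decays polynomially. Second, the proof of Theorem 1 uses a fixed priority order. We do not know whether the ratio $1/(2-\rho)$ of Theorem 4 can be raised to $(1+\rho)/2$ under history-dependent tie-breaking.
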